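\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{parskip}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{pgfplots}
\pgfplotsset{compat=newest}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vex}{vex}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ob}{\bar{\omega}}

\begin{document}

\title[Maxmin Persuasion with an Arbitrary Prior]{Maxmin Persuasion with a Known Mean Cutoff and an Arbitrary Prior on the Unit Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sender designs a signal about a state in $[0,1]$, and Receiver accepts when the posterior mean exceeds his private cutoff, which also lies in $[0,1]$. Sender knows only the mean cutoff and maximizes the worst-case probability of acceptance. Sapiro-Gheiler (2023) solved this problem for a binary state and gave partial solutions for unimodal and finitely supported priors. I solve it for every prior and every mean cutoff. Sender's value is the convex envelope of an explicit function which, above the prior mean, is half her value against a known cutoff. A uniform distribution of posterior means with a possible atom at its lower end is always optimal. I also describe all optimal distributions, determine when the optimum is unique, and construct a worst-case cutoff distribution. The envelope formula extends to finitely many continuous moment conditions with interior values, and to a known mean with a positive bound on the variance.

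\medskip
\noindent\emph{JEL Classification:} D81, D82, D83
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}
A manufacturer is designing a public durability test for a new product. Each customer will buy if expected durability, given the test result, exceeds a personal standard. Market research reveals the average standard but not how standards vary, so the manufacturer wants the test with the best guaranteed sales. What should the test look like? Does its form depend on the distribution of durability? And how many sales are lost, compared with a market in which every customer is known to have the average standard?

\citet{SG} formulated this problem as Bayesian persuasion \citep{KG} by a Sender with maxmin preferences over all distributions of Receiver's cutoff with a given mean $r^*$. He solved it for a binary state. For richer priors he studied \emph{double-truncated uniform distributions} (DTUs) of posterior means, which are uniform on an interval and have an atom at its lower end. For a class of smooth unimodal priors with mean $\pi$, his Proposition 2 shows that a particular DTU is optimal when $r^*$ is below a threshold $q_i$. His Proposition 3 shows that no distribution beats all DTUs when $r^*\ge\pi$, but identifies neither a best DTU nor the value. Finitely supported priors have analogous results. The range $q_i<r^*<\pi$ is left open, and general priors are not treated.

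I solve the problem for every prior on $[0,1]$ and every $r^*$. Let $p(r)$ be Sender's value when the cutoff is known to be $r$. Let $W(r)$ equal $1$ for $r<\pi$ and $p(r)/2$ for $r\ge\pi$. Proposition \ref{prop:main} shows that Sender's maxmin value is the convex envelope of $W$ at $r^*$. The tangent to that envelope determines an optimal DTU, the set of all optimal distributions, and a worst-case cutoff distribution. The DTU that \citet{SG} found for small $r^*$ is optimal up to an exact threshold $r_0\ge\pi$, so it also solves the open range (Corollary \ref{cor:zero}). For a continuous unimodal density with full support and $r^*\ge r_0$, ambiguity costs Sender exactly half of $p(r^*)$ (Proposition \ref{prop:uni}).

The method also applies when Sender knows more. Proposition \ref{prop:mom} gives an envelope formula for any prior and any finite list of continuous moments with interior values. Proposition \ref{prop:var} makes the formula explicit for a known mean and a positive variance bound. In the unimodal case with $r^*\ge r_0$, it reduces the value to a one-dimensional minimum and says exactly when the variance bound helps Sender.

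\section{Related Literature}
\label{sec:lit}
The closest work is \citet{SG}, whose model I keep and whose results I cite by their numbers in the arXiv version. Two of my tools come from that paper: evaluating a distribution through its concavification, and comparing it with the DTU built on a tangent line. The new step is to describe the tangent lines that Sender can afford. They turn out to be exactly the lines below $W$, whatever the prior.

Persuasion with a known distribution of cutoffs is studied by \citet{KMZL}. I use the integral form of Sender's constraint from that paper and \citet{GK}. My upper bounds are instances of the price-function argument of \citet{DM}, with a single kink. The function $p$ is the tail of the Hardy--Littlewood transform of the prior; see \citet{BD}. Other robust models include \citet{HW}, where Receiver's private belief is ambiguous, and \citet{BTXZ}, where Sender minimizes regret.

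With a binary state, the problem is a Lotto game between Sender and Nature. Uniform strategies and a factor of one half are familiar in such games \citep{M,SP,BC,H}. With general priors, \citet{HKB} solve symmetric competition among Senders. \citet{FH} solve a symmetric contest under a convex-order constraint by fitting parabolas to an integrated cdf, a geometry that also appears in Lemma \ref{lm:line} below. \citet{DTWZ} give equilibrium conditions for asymmetric Senders and solve the two-Sender game with strictly unimodal priors. Here one player's prior is arbitrary and the other player faces only moment conditions.

Finally, \citet{C} show that a seller who knows finitely many moments optimally uses the nonnegative monotone hull of a polynomial. The shape of the solution in Proposition \ref{prop:mom} is the persuasion counterpart of their result, and I borrow the hull construction from them.

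\section{Model}
\label{sec:model}
\subsection{Setup and Preferences}
The state $\omega\in[0,1]$ has cdf $F$ and mean $\pi\in(0,1)$. Write $\ob=\max\supp F$. Receiver (he) has a cutoff $r\in[0,1]$, drawn independently of the state from a distribution $T$. Sender (she) commits to a signal, which produces a posterior mean $q$. Receiver accepts if and only if $q>r$, so ties go against Sender. She earns $1$ from acceptance and $0$ otherwise.

Write $x_+=\max\{x,0\}$ and
\[
C(k)=\E_F[(\omega-k)_+]=\int_k^1(1-F(q))\,dq .
\]
A cdf $G$ on $[0,1]$ is the distribution of posterior means of some signal if and only if
\begin{equation}
\label{eq:bp}
\int_k^1(1-G(q))\,dq\le C(k)\quad\text{for all }k\in[0,1],\text{ with equality at }k=0
\end{equation}
\citep{GK,KMZL}. Let $\G$ be the set of these Bayes-plausible cdfs.

\subsection{The Maxmin Persuasion Problem}
Sender's payoff is
\[
\Pi(G,T)=\int(1-G(r))\,dT(r)=\int T([0,q))\,dG(q).
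\]
Let $\mathcal T(r^*)$ be the set of distributions on $[0,1]$ with mean $r^*\in(0,1)$. An adversarial Nature picks from this set, so Sender's value is
\[
V(r^*)=\sup_{G\in\G}\ \inf_{T\in\mathcal T(r^*)}\Pi(G,T).
\]
Posterior means never exceed $\ob$. If $r^*\ge\ob$, the point mass $\delta_{r^*}$ therefore holds Sender to $0$, and every $G\in\G$ is optimal. The case to be solved is $r^*<\ob$.

I will often use the following consequence of \eqref{eq:bp}. For $\lambda\ge0$, $k\in[0,1]$, and $G\in\G$,
\begin{equation}
\label{eq:markov}
T([0,q))\le\lambda(q-k)_+\ \text{ for all }q\in[0,1]\quad\Longrightarrow\quad\Pi(G,T)\le\lambda C(k).
\end{equation}

\subsection{Double-Truncated Uniform Distributions}
Let $0\le\ell\le u\le1$, $\beta>0$, and $\beta u\le1$. The DTU with these parameters has cdf $0$ on $[0,\ell)$ and $1-\beta(u-q)_+$ on $[\ell,1]$. It has density $\beta$ on $(\ell,u)$ and puts any remaining mass at $\ell$. Its \emph{slope} is $\beta$ and its \emph{intercept} is $1-\beta u$. The case $\ell=u$ is a point mass.

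\section{The General-Prior Setting}
\label{sec:gen}
\subsection{Optimal Distributions}
For $r\in[\pi,\ob)$, define
\begin{equation}
\label{eq:p}
p(r)=\min_{0\le k<r}\frac{C(k)}{r-k}.
\end{equation}
This is the classical formula for the largest probability of a posterior mean of at least $r$, which is reached by pooling the highest states into one message with mean $r$. It is Sender's supremum payoff against the known cutoff $r$. Define
\[
W(r)=\begin{cases}1&0\le r<\pi,\\ p(r)/2&\pi\le r<\ob,\\ 0&\ob\le r\le1.\end{cases}
\]
The convex envelope $\vex W$ is the largest convex function below $W$.

\begin{proposition}
\label{prop:main}
Let $F$ be any prior on $[0,1]$ with mean $\pi\in(0,1)$, and let $r^*\in(0,\ob)$.
\begin{enumerate}[label=(\roman*)]
\item Sender's value is $V(r^*)=\vex W(r^*)$. The envelope has a unique supporting line at $r^*$. It has the form $L(q)=\beta(u-q)$ with $\beta>0$, $\beta u\le1$, and $\pi\le u\le\ob$.
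\item A distribution $G\in\G$ is optimal if and only if $1-G\ge L$ on $[0,1]$. In particular, the DTU $G^*$ with parameters $\beta$, $u$, and
\begin{equation}
\label{eq:ell}
\ell=u-\frac{1-\sqrt{1-2\beta(u-\pi)}}{\beta}
\end{equation}
is Bayes-plausible and optimal. It is the only optimal distribution if and only if $F$ puts no mass on $[0,\ell)$.
\item The contact set $K=\{r\in[0,1]:L(r)=W(r)\}$ contains points $r_1\le r^*\le r_2$. Let $T_0=\delta_0$, and let $T_r=U[2r-u,u]$ for $r\in K\setminus\{0\}$, where $U[u,u]=\delta_u$. The mixture $T^*$ of $T_{r_1}$ and $T_{r_2}$ with mean $r^*$ satisfies $\Pi(G,T^*)\le V(r^*)$ for all $G\in\G$. Thus $(G^*,T^*)$ is a saddle point.
\item If $V(r^*)<1-r^*/\ob$, then $K$ meets $(0,u)$. For each $r\in K\cap(0,u)$, every optimal cdf equals $G^*$ on $[2r-u,1]$, and $G^*$ is the only optimal DTU.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix A2.
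\end{proof}

The factor of one half has a simple source. Nature can replace a cutoff $r$ by a uniform draw from $[k,2r-k]$, provided this interval fits in $[0,1]$. By \eqref{eq:markov}, Sender then earns at most $C(k)/(2(r-k))$. Nature can also mix distributions with different means, which convexifies the bound. The proposition shows that these two operations, along with point masses at $0$ and $\ob$, are all that Nature needs. The hypothesis of part (iv) excludes only the case in which the two point masses already suffice.

For a prior on $\{0,1\}$, we have $W(r)=\pi/(2r)$ on $[\pi,1)$. When $\pi\le1/2$, the envelope is a line on $[0,\pi]$, this hyperbola on $[\pi,1/2]$, and another line on $[1/2,1]$. These are the three cases in Proposition 1 of \citet{SG}.

Figure \ref{fig:ex} shows a three-state example in which the envelope also leaves $W$ on an interior interval. At $r^*=1/2$, the supporting line is $L(q)=3/4-q$ and the value is $1/4$. The unique optimum is $\frac14\delta_0+\frac34U[0,\frac34]$, and Nature mixes $U[0,\frac34]$ and $U[\frac12,\frac34]$ equally.

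\begin{figure}[t]
\centering
\begin{tikzpicture}
\begin{axis}[width=10.5cm,height=6.5cm,axis lines=left,xmin=0,xmax=1.05,ymin=0,ymax=1.08,
xtick={0,0.28125,0.375,0.625,0.75,1},
xticklabels={$0$,$\pi$,$\frac38$,$\frac58$,$\frac34$,$1$},ytick={0,0.5,1}]
\addplot[blue,line width=2pt,domain=0:0.28125]{1};
\addplot[blue,line width=2pt,domain=0.28125:0.5625]{9/(64*x)};
\addplot[blue,line width=2pt,domain=0.5625:1,samples=60]{1/(32*(2*x-1))};
\addplot[orange,thick,domain=0:0.28125]{1-16*x/9};
\addplot[orange,thick,domain=0.28125:0.375]{9/(64*x)};
\addplot[orange,thick,domain=0.375:0.625]{0.75-x};
\addplot[orange,thick,domain=0.625:0.75]{1/(32*(2*x-1))};
\addplot[orange,thick,domain=0.75:1]{(1-x)/4};
\end{axis}
\end{tikzpicture}
\caption{$W$ (blue) and $V$ (orange) when the states $0,\frac12,1$ have probabilities $\frac12,\frac7{16},\frac1{16}$. Here $W(r)=9/(64r)$ on $[\frac9{32},\frac9{16}]$ and $W(r)=1/(64r-32)$ on $[\frac9{16},1)$.}
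\label{fig:ex}
\end{figure}

\subsection{Small and Intermediate $r^*$}
\citet{SG} calls the Bayes-plausible DTU with intercept $0$ and smallest slope the \emph{$0$-optimal} DTU. Define
\[
\beta_0=\max_{r\in[\pi,1]}\frac{1-W(r)}{r},
\]
and let $r_0$ be the largest maximizer. Both exist because $W$ is lower semicontinuous (Appendix A1).

\begin{corollary}
\label{cor:zero}
For any prior, the $0$-optimal DTU has slope $\beta_0$. For $r^*\in(0,\ob)$, it is optimal if and only if $r^*\le r_0$, and then $V(r^*)=1-\beta_0r^*$. In particular, it is optimal for every $r^*\in(0,\pi)$.
\end{corollary}
\begin{proof}
See Appendix A3.
\end{proof}

The intermediate range $q_i<r^*<\pi$ therefore needs no new kind of distribution. A Sender who knows only that $r^*\le r_0$ can choose an optimal signal without learning $r^*$.

\section{The Unimodal Setting}
\label{sec:uni}
Call $F$ \emph{unimodal} if it has a density $f$ that is continuous on $[0,1]$, positive on $(0,1)$, weakly increasing on $[0,m]$, and weakly decreasing on $[m,1]$, for some $m\in[0,1]$. This class contains the continuous priors of \citet{SG}, and it drops his additional restriction on the density at $0$. The conditional mean
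\[
e(k)=\E_F[\omega\mid\omega\ge k]=k+\frac{C(k)}{1-F(k)}
\]
is an increasing bijection from $[0,1)$ to $[\pi,1)$. Let $k(r)$ be its inverse.

\begin{proposition}
\label{prop:uni}
Let $F$ be unimodal. Then
\[
V(r^*)=\begin{cases}1-\beta_0r^*&0<r^*<r_0,\\[2pt] \tfrac12p(r^*)=\tfrac12\big(1-F(k(r^*))\big)&r_0\le r^*<1.\end{cases}
\]
In the second case, with $k=k(r^*)$, the optimal DTU $G^*$ has
\[
u=2r^*-k,\qquad\beta=\frac{1-F(k)}{2(r^*-k)},
\]
and it forms a saddle point with $T^*=U[k,2r^*-k]$.
\end{proposition}
\begin{proof}
See Appendix B.
\end{proof}

Against the known cutoff $r^*$, Sender would pool the states above $k$ at the posterior mean $r^*$. For $r^*\ge r_0$, the maxmin Sender spreads that same mass uniformly over the interval that starts at $k$ and is centered at $r^*$. Nature draws from the same interval, so half of the mass is lost.

The threshold $q_i$ of \citet{SG} arises as an interior point where \eqref{eq:bp} binds for the $0$-optimal DTU. At any such point $k$, the true threshold satisfies $r_0\ge e(k)>\max\{k,\pi\}$.\footnote{The slack in \eqref{eq:bp} is positive on $(0,\ell]$ and on $[u,1)$, so $k\in(\ell,u)$. The slack has derivative zero at $k$, so $1-F(k)=\beta_0(u-k)$. Together with $C(k)=\beta_0(u-k)^2/2$, this gives $e(k)=(k+u)/2$. Hence $W(e(k))=(1-F(k))/2=1-\beta_0e(k)$, and $r_0\ge e(k)$.}

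\section{Extensions}
\label{sec:ext}
The solutions in this section share one construction. For a continuous function $\psi$ on $[0,1]$, let
\[
S_\psi(q)=\max_{x\in[q,1]}\psi(x)_+
\]
be its nonnegative decreasing hull. Let $G_\psi$ equal $0$ on $[0,\ell)$ and $1-S_\psi$ on $[\ell,1]$, with $\ell$ chosen to make the mean $\pi$. Lemma \ref{lm:trunc} in Appendix A1 says when this defines an element of $\G$. An affine $\psi$ gives a DTU.

\subsection{General Moment Conditions}
Let $\phi:[0,1]\to\mathbb R^n$ be continuous, and let $\Phi$ be the convex hull of its range. Suppose Sender knows only that $\int\phi\,dT=\mu$. Let $M(T)$ be the smaller of $1$ and the infimum of $\lambda C(k)$ over all $(\lambda,k)$ satisfying the hypothesis of \eqref{eq:markov}. Here and below, $\inf\emptyset=\infty$. On $\Phi$, define
\[
W_\phi(\mu)=\inf\Big\{M(T):\int\phi\,dT=\mu\Big\}.
\]

\begin{proposition}
\label{prop:mom}
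For any prior and any $\mu$ in the relative interior of $\Phi$, Sender's maxmin value is $\vex W_\phi(\mu)$. If the affine function $A$ supports $\vex W_\phi$ at $\mu$, then $G_{A\circ\phi}$ is Bayes-plausible and optimal.
\end{proposition}
\begin{proof}
See Appendix C1.
\end{proof}

If Sender knows the first $n$ moments, this optimal cdf alternates above $\ell$ between flat pieces and arcs of one polynomial of degree at most $n$. I do not claim a closed form for $W_\phi$ in general. The next case has an explicit counterpart.

\subsection{A Bound on the Variance}
Suppose Sender knows that $T$ has mean $r^*$ and variance at most $\sigma^2$, and write $V(r^*,\sigma)$ for her value. For $Z\sim U[0,1]$ and $t\in[0,1]$, the variable $\max\{1-t,Z\}$ has mean and standard deviation
\[
a(t)=1-t+\frac{t^2}{2},\qquad b(t)=\sqrt{\frac{t^3(4-3t)}{12}}.
\]
Since $a$ strictly decreases and $b$ strictly increases, $b/a$ rises from $0$ to $1/\sqrt3$. Define $\eta(b(t)/a(t))=a(t)$, and set $\eta(x)=1/2$ for $x\ge1/\sqrt3$. Thus $\eta$ falls continuously from $1$ to $1/2$. On $R=\{(r,v):0\le r\le1,\ v\ge r^2\}$, define $B(1,v)=0$ and
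\[
B(r,v)=\min\bigg\{1,\ \inf_{0\le k<r}\eta\bigg(\frac{\sqrt{v-r^2}}{r-k}\bigg)\frac{C(k)}{r-k}\bigg\}\quad\text{for }r<1.
\]

\begin{proposition}
\label{prop:var}
Let $r^*\in(0,1)$ and $\sigma>0$.
\begin{enumerate}[label=(\roman*)]
\item For any prior, $V(r^*,\sigma)=\vex B(r^*,(r^*)^2+\sigma^2)$. The value is attained by $G_\psi$ for a concave polynomial $\psi$ of degree at most two.
\item If $F$ is unimodal and $r^*\ge r_0$, then
\begin{equation}
\label{eq:var}
V(r^*,\sigma)=\min_{0\le k<r^*}\eta\Big(\frac{\sigma}{r^*-k}\Big)\frac{C(k)}{r^*-k}.
\end{equation}
In this case $V(r^*,\sigma)=V(r^*)$ if and only if $\sigma\ge(r^*-k(r^*))/\sqrt3$. As $\sigma\to0$, the loss $p(r^*)-V(r^*,\sigma)$ is of exact order $\sigma^{2/3}$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix C2.
\end{proof}

Formula \eqref{eq:var} interpolates between the known-cutoff value $p(r^*)$ and the mean-only value $p(r^*)/2$. In the solution constructed in the proof, Sender's density is flat for large $\sigma$, tilts upward as $\sigma$ falls, and eventually becomes an increasing triangle.

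\subsection{Flexible Mean Cutoffs}
Section 6.2 of \citet{SG} lets Nature change the mean cutoff at a cost, and leaves the continuous-state case open. The envelope formula settles it for convex costs. With such costs, Jensen's inequality shows that Nature gains nothing from randomizing over means.

\begin{corollary}
\label{cor:cost}
Let $c:[0,1]\to\mathbb R$ be convex, and let $T$ range over all distributions on $[0,1]$. For any prior,
\[
\max_{G\in\G}\inf_T\Big\{\Pi(G,T)+c\Big(\int r\,dT\Big)\Big\}=\inf_{r\in[0,1]}\{\vex W(r)+c(r)\},
\]
and a DTU, possibly the point mass $\delta_\pi$, attains the maximum.
\end{corollary}
\begin{proof}
See Appendix C3.
\end{proof}

\section{Conclusion}
When Sender knows only the mean of Receiver's cutoff, a double-truncated uniform distribution is optimal for every prior on $[0,1]$. Its parameters can be read from the tangent to one convex envelope, built from the values of ordinary persuasion problems with known cutoffs. Unimodality simplifies that envelope but does not affect the form of the solution. The form is determined by what Sender knows about Receiver: a known mean leads to a line, a variance bound to a parabola, and further moments to higher-degree polynomials.

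\section*{Appendix A: Omitted Proofs for Section \ref{sec:gen}}
\subsection*{A1: Attainable Functions}
I first record some properties of $W$. For $r\in[\pi,\ob)$ we have $C(r)>0$, so the ratio in \eqref{eq:p} diverges as $k\uparrow r$. The minimum is therefore attained and positive. Taking $k=0$ shows that $p(r)\le1$. For $\pi\le r\le r'<\ob$,
\[
\frac1{p(r)}=\max_{0\le k\le r'}\frac{r-k}{C(k)},
\]
which is increasing and Lipschitz in $r$. Hence $W$ is nonincreasing and right-continuous, and so it is lower semicontinuous. It is positive exactly on $[0,\ob)$.

Call a function $\psi$ on $[0,1]$ \emph{attainable} if $\psi\le1-G$ for some $G\in\G$. The first lemma is standard moment duality; for $\phi(r)=r$ it is a form of Lemma 3 of \citet{SG}. It rests on the fact that a finite convex function has a supporting affine function at each point in the relative interior of its domain \citep[Theorem 23.4]{R}.

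\begin{lemma}
\label{lm:dual}
Let $\phi:[0,1]\to\mathbb R^n$ be continuous, let $\Phi$ be the convex hull of its range, and let $G\in\G$. The function $\Gamma_G(\mu)=\inf\{\Pi(G,T):\int\phi\,dT=\mu\}$ is convex on $\Phi$. For $\mu$ in the relative interior of $\Phi$, there is an affine $A$ with $A\circ\phi\le1-G$ and $A(\mu)=\Gamma_G(\mu)$.
\end{lemma}
\begin{proof}
The payoff and the moments are linear in $T$, so $\Gamma_G$ is convex. It takes values in $[0,1]$. Let $A$ support it at $\mu$. Then $A(\phi(r))\le\Gamma_G(\phi(r))\le\Pi(G,\delta_r)=1-G(r)$.
\end{proof}

The second lemma is a constructive version of the classical splitting of the increasing convex order into first-order dominance and the convex order \citep[Section 4.A]{SS}.

\begin{lemma}
\label{lm:trunc}
A continuous $\psi$ is attainable if and only if $\psi\le1$, $\psi(1)\le0$, and
\[
\int_k^1S_\psi(q)\,dq\le C(k)\quad\text{for all }k\in[0,1].
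\]
In that case some $\ell\in[0,\pi]$ solves $\ell+\int_\ell^1S_\psi=\pi$, and the resulting $G_\psi$ lies in $\G$ and satisfies $1-G_\psi\ge\psi$.
\end{lemma}
\begin{proof}
If $\psi\le1-G$, then $S_\psi\le1-G$, because $1-G$ is nonnegative and nonincreasing. The three conditions follow from $G\ge0$, $G(1)=1$, and \eqref{eq:bp}.

Conversely, assume the three conditions. Then $S_\psi$ is continuous and nonincreasing, takes values in $[0,1]$, and vanishes at $1$. The continuous function $\ell\mapsto\ell+\int_\ell^1S_\psi$ is at most $C(0)=\pi$ at $\ell=0$ and at least $\pi$ at $\ell=\pi$. So the required $\ell$ exists, and $G_\psi$ is a cdf with mean $\pi$ and $1-G_\psi\ge\psi$. For $k\ge\ell$, \eqref{eq:bp} holds by assumption. For $k<\ell$, we have $\int_k^1(1-G_\psi)=\pi-k\le\E_F[(\omega-k)_+]=C(k)$.
\end{proof}

The third lemma is the key step. For lines, it turns the integral constraints into a pointwise bound.

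\begin{lemma}
\label{lm:line}
A nonincreasing affine function $L$ is attainable if and only if $L\le W$ on $[0,1]$.
\end{lemma}
\begin{proof}
If $L(0)\le0$, both statements hold. If $L(0)>1$ or $L(1)>0$, both fail. In the remaining case $L(q)=\beta(u-q)$ with $\beta>0$, $0<u\le1$, and $\beta u\le1$. By Lemma \ref{lm:trunc}, $L$ is attainable if and only if
\begin{equation}
\label{eq:parab}
\tfrac12\beta(u-k)^2\le C(k)\quad\text{for all }k\in[0,u).
\end{equation}
For $k<r<u$, the inequality of arithmetic and geometric means gives
\begin{equation}
\label{eq:amgm}
2(r-k)L(r)=2\beta(r-k)(u-r)\le\tfrac12\beta(u-k)^2,
\end{equation}
with equality if and only if $r=(k+u)/2$.

Suppose \eqref{eq:parab} holds. Then $u\le\ob$, since $C(\ob)=0$. The inequality $L(r)\le W(r)$ is immediate if $r<\pi$ or $r\ge u$. If $\pi\le r<u$, then \eqref{eq:parab} and \eqref{eq:amgm} give $2L(r)\le C(k)/(r-k)$ for every $k\in[0,r)$. Thus $L(r)\le p(r)/2$.

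Now suppose $L\le W$. Fix $k\in[0,u)$ and let $r=(k+u)/2$. Since $W(r)\ge L(r)>0$, we have $r<\ob$. If $r\ge\pi$, then
\[
\tfrac12\beta(u-k)^2=2(r-k)L(r)\le(r-k)p(r)\le C(k).
\]
If $r<\pi$, then
\[
\tfrac12\beta(u-k)^2=(r-k)L(k)\le r-k<\pi-k\le C(k).
\]
So \eqref{eq:parab} holds.
\end{proof}

\subsection*{A2: Proof of Proposition \ref{prop:main}}
\emph{Step 1: the value.} Pick $r'\in(r^*,\ob)$. The line $q\mapsto W(r')(1-q/r')$ lies below $W$, so $\vex W(r^*)>0$. Let $L$ be any supporting line of $\vex W$ at $r^*$. Then $L(r^*)>0\ge L(\ob)$ and $L(0)\le1$. Hence $L(q)=\beta(u-q)$ with $\beta>0$, $\beta u\le1$, and $r^*<u\le\ob$. By Lemma \ref{lm:line}, some $G\in\G$ has $1-G\ge L$. Any such $G$ earns at least $\int L\,dT=L(r^*)$ against every $T\in\mathcal T(r^*)$.

Conversely, take any $G\in\G$. Lemma \ref{lm:dual} with $\phi(r)=r$ gives a line $A\le1-G$ with $A(r^*)=\Gamma_G(r^*)$. It is nonincreasing because $A(r^*)\ge0\ge A(1)$. By Lemma \ref{lm:line}, $A\le W$, so $A\le\vex W$. Thus $\Gamma_G(r^*)\le\vex W(r^*)$, with equality only if $A$ is a supporting line at $r^*$. This proves that $V(r^*)=\vex W(r^*)$, and that $G\in\G$ is optimal if and only if $1-G$ lies above some supporting line.

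\emph{Step 2: contact points.} Fix a supporting line $L$ with contact set $K$. Suppose $K$ misses $[r^*,1]$. By lower semicontinuity, there are $\varepsilon>0$ and $\delta\in(0,r^*)$ with $W-L\ge\varepsilon$ on $[r^*-\delta,1]$. The line $L(q)+\varepsilon(q-r^*+\delta)$ then lies below $W$ and exceeds $\vex W$ at $r^*$, a contradiction. The same argument applies to $[0,r^*]$. So $K$ contains points $r_1\le r^*\le r_2$.

A positive contact point $r$ has $0\le W(r)=L(r)<1$, so it lies in $[\pi,u]$. In particular, $u\ge\pi$. Also, $u\in K$ only if $u=\ob$. Now take $r\in K\cap(0,u)$, and let $k$ be any minimizer in \eqref{eq:p}. By \eqref{eq:amgm} and \eqref{eq:parab},
\[
C(k)=2(r-k)L(r)\le\tfrac12\beta(u-k)^2\le C(k).
\]
Equality holds throughout, so
\begin{equation}
\label{eq:contact}
k=2r-u\quad\text{and}\quad C(k)=\tfrac12\beta(u-k)^2=(u-k)L(r).
\end{equation}

\emph{Step 3: uniqueness of the line.} Let $L'$ be another supporting line at $r^*$, with contact set $K'$. If $r^*\notin K$, then $r_1<r^*<r_2$. We have $L'\le W=L$ at $r_1$ and $r_2$, and $L'=L$ at $r^*$, so $L'=L$. The case $r^*\notin K'$ is symmetric. If $r^*\in K\cap K'$, fix a minimizer $k$ for $p(r^*)$. By \eqref{eq:contact}, both lines vanish at $2r^*-k>r^*$, so again $L'=L$. This proves (i) and the first sentence of (ii).

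\emph{Step 4: the optimal DTU.} Apply Lemma \ref{lm:trunc} to $L$. Since $\ell\le\pi\le u$, the optimal distribution $G^*=G_L$ is a DTU. Its mean condition $\ell+\beta(u-\ell)^2/2=\pi$ can be written as
\[
(1-\beta(u-\ell))^2=1-2\beta(u-\pi).
\]
Because $\beta(u-\ell)\le1$, this gives \eqref{eq:ell}.

Suppose $F$ has no mass on $[0,\ell)$. Then no $G\in\G$ has mass there. Every optimal $G$ therefore satisfies $G\le G^*$ everywhere. Equal means and right-continuity force $G=G^*$.

Suppose instead that $F$ has mass on $[0,\ell)$, so that $0<\ell<1$. The slack of $G^*$ in \eqref{eq:bp} at $k=\ell$ is $C(\ell)-(\pi-\ell)=\int_0^\ell F>0$. By continuity, the slack is bounded away from zero on some interval $[\ell-\delta,\ell+\delta]\subset(0,1)$. The atom at $\ell$ has size $1-L(\ell)\ge\beta\ell>0$. Move mass $\varepsilon$ from this atom to each of $\ell-\delta$ and $\ell+\delta$. The left side of \eqref{eq:bp} rises by $\varepsilon(\delta-|k-\ell|)_+$, so the new cdf lies in $\G$ for small $\varepsilon$. It exceeds $G^*$ only on $[\ell-\delta,\ell)$, where it equals $\varepsilon$. If $\varepsilon\le\beta(\ell-\delta)$, it lies below $1-L$ and is a second optimum. This proves (ii).

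\emph{Step 5: Nature's strategy.} For $r\in K$, the distribution $T_r$ has mean $r$, and it is supported in $[0,1]$ by \eqref{eq:contact}. I claim that $\Pi(G,T_r)\le L(r)$ for all $G\in\G$. If $r=0$, then $L(r)=1$. If $r=u$, then $u=\ob$ and both sides are zero. Otherwise, \eqref{eq:markov} and \eqref{eq:contact} give $\Pi(G,T_r)\le C(k)/(u-k)=L(r)$. Mixing yields $\Pi(G,T^*)\le L(r^*)$, which proves (iii).

\emph{Step 6: the common upper tail.} If $K$ misses $(0,u)$, then Step 2 forces $K=\{0,u\}$ and $u=\ob$, so $V(r^*)=1-r^*/\ob$. Otherwise, take $r\in K\cap(0,u)$ and $k=2r-u<u$. Any optimal $G$ has $1-G\ge L_+$, while \eqref{eq:bp} and \eqref{eq:contact} give
\[
\int_k^1(1-G)\le C(k)=\int_k^1L_+ .
\]
By right-continuity, $1-G=L_+$ on $[k,1]$. This applies to $G^*$ as well. A DTU with this property has slope $\beta$ and upper endpoint $u$, and its mean then determines $\ell$ through \eqref{eq:ell}. This proves (iv). \qed

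\subsection*{A3: Proof of Corollary \ref{cor:zero}}
For $\beta>0$, the line $1-\beta q$ lies below $W$ if and only if $\beta\ge\beta_0$. By Lemma \ref{lm:line}, every Bayes-plausible DTU with intercept $0$ therefore has slope at least $\beta_0$. The line $L_0(q)=1-\beta_0q$ touches $W$ at $0$ and $r_0$, and at no point above $r_0$. Hence $\vex W=L_0$ on $[0,r_0]$. By Proposition \ref{prop:main}, $G_{L_0}$ is a Bayes-plausible DTU with slope $\beta_0$, and it is optimal whenever $r^*\le r_0$.

Conversely, suppose $G_{L_0}$ is optimal at some $r^*\in(0,\ob)$. Nature can hold it to $L_0(r^*)_+$, by mixing the cutoffs $0$ and $1/\beta_0$ if $r^*<1/\beta_0$ and by using $\delta_{r^*}$ otherwise. Since $V(r^*)>0$, it follows that $L_0$ supports $\vex W$ at $r^*$. By Proposition \ref{prop:main}(iii), $L_0$ has a contact point weakly above $r^*$. Thus $r^*\le r_0$. \qed

\section*{Appendix B: Omitted Proofs for Section \ref{sec:uni}}
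I first show that $p$ is concave and then convex. Set $p(1)=0$ and $e(1)=1$.

\begin{lemma}
\label{lm:shape}
Let $F$ be unimodal. For $r\in[\pi,1)$, the unique minimizer in \eqref{eq:p} is $k(r)$, and
\[
p(r)=1-F(k(r)),\qquad p'(r)=-\frac{p(r)}{r-k(r)},
\]
with a right derivative at $\pi$. There is $\hat r\in[\pi,1]$ such that $p$ is strictly concave on $[\pi,\hat r]$ and convex on $[\hat r,1]$.
\end{lemma}
\begin{proof}
We have $e'=fC/(1-F)^2>0$ on $(0,1)$. The derivative of $C(k)/(r-k)$ in $k$ has the sign of $e(k)-r$. So $k(r)$ is the unique minimizer and $p(r)=1-F(k(r))$. In particular, $p$ is continuous on $[\pi,1]$. Let $\rho=(1-F)^2/C$. The chain rule gives $p'(r)=-\rho(k(r))=-p(r)/(r-k(r))$ on $(\pi,1)$, and this extends to $\pi$ by continuity.

Next, $\rho'=-(1-F)D/C^2$, where $D=2fC-(1-F)^2$. Since $f$ is continuous and of bounded variation, integration by parts gives $D(x')-D(x)=2\int_x^{x'}C\,df$. Thus $D$ is nondecreasing on $[0,m]$ and nonincreasing on $[m,1]$, with $D(1)=0$. So there is $\hat k\in[0,m]$ with $D<0$ on $[0,\hat k)$ and $D\ge0$ on $[\hat k,1]$. Let $\hat r=e(\hat k)$. Then $p'$ is strictly decreasing below $\hat r$ and nondecreasing above it.
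\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:uni}]
Corollary \ref{cor:zero} gives the first case, so assume $r_0<1$. The line $L_0(q)=1-\beta_0q$ supports $\vex W$ at $r_0$ and touches $W$ there. By \eqref{eq:contact}, it vanishes at $2r_0-k(r_0)$. Its slope is therefore
\[
-\beta_0=-\frac{p(r_0)}{2(r_0-k(r_0))}=\frac{p'(r_0)}2 .
\]
If $r_0<\hat r$, strict concavity would put $W$ strictly below $L_0$ just to the right of $r_0$, which is impossible. So $r_0\ge\hat r$. The function equal to $L_0$ on $[0,r_0]$ and to $p/2$ on $[r_0,1]$ is then convex and lies below $W$. Hence $\vex W=p/2$ on $[r_0,1]$.

For $r^*\in[r_0,1)$, Lemma \ref{lm:shape} shows that the tangent at $r^*$ has the stated $\beta$ and $u$. Since $r^*\in K$, Proposition \ref{prop:main}(iii) applies with $r_1=r_2=r^*$.
\end{proof}

\section*{Appendix C: Omitted Proofs for Section \ref{sec:ext}}
\subsection*{C1: General Moment Conditions}
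The next lemma replaces Lemma \ref{lm:line} when $\psi$ is not affine.

\begin{lemma}
\label{lm:test}
Let $\psi$ be continuous with $\psi\le1$ and $\psi(1)\le0$. Let $u=\min\{q:S_\psi(q)=0\}$, and let $\tau(q)$ be the smallest maximizer of $\psi$ on $[q,1]$. For $k\in[0,u)$, let $H_k$ be the distribution of $\tau(X)$ with $X\sim U[k,u]$. Then $M(H_k)\le C(k)/(u-k)$. Moreover, $\psi$ is attainable if
\[
\int\psi\,dH_k\le\frac{C(k)}{u-k}\quad\text{for all }k\in[0,u).
\]
\end{lemma}
\begin{proof}
The map $\tau$ is nondecreasing, hence measurable. Since $\tau(q)\ge q$, we have $H_k([0,q))\le(q-k)_+/(u-k)$, which gives the first claim. For $q<u$, we have $S_\psi(q)=\psi(\tau(q))$. Therefore $\int_k^1S_\psi=(u-k)\int\psi\,dH_k$ for $k<u$, and the left side is zero for $k\ge u$. Now apply Lemma \ref{lm:trunc}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mom}]
By \eqref{eq:markov}, $\Pi(G,T)\le M(T)$ for all $G\in\G$. Thus $\Gamma_G\le W_\phi$, and convexity of $\Gamma_G$ gives $\Gamma_G\le\vex W_\phi$.

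Let $A$ support $\vex W_\phi$ at $\mu$, and let $\psi=A\circ\phi$. For every $T$,
\[
\int\psi\,dT=A\Big(\int\phi\,dT\Big)\le M(T).
\]
Point masses give $\psi\le1$. They also give $\psi(1)\le0$, because $\lambda=0$ is admissible for $\delta_1$. Taking $T=H_k$ and using Lemma \ref{lm:test} shows that $\psi$ is attainable. By Lemma \ref{lm:trunc}, $G_\psi\in\G$, and $\Pi(G_\psi,T)\ge A(\mu)=\vex W_\phi(\mu)$ whenever $\int\phi\,dT=\mu$.
\end{proof}

\subsection*{C2: Proof of Proposition \ref{prop:var}}
\emph{Step 1: Nature's strategies.} Fix $0\le k<r<1$ and $\sigma\ge0$. Define $t\in[0,1]$ by $a(t)=\eta(\sigma/(r-k))$, and set
\begin{equation}
\label{eq:Y}
w=\frac{r-k}{a(t)},\qquad Y=k+w\max\{1-t,Z\}.
\end{equation}
Then $Y$ has mean $r$ and standard deviation $wb(t)=\min\{\sigma,(r-k)/\sqrt3\}$.

Since $Y$ may exceed $1$, let $Y'=\min\{1,\max\{Y,d\}\}$. Its mean is continuous in $d$, is at most $r$ at $d=0$, and equals $1$ at $d=1$. Choose $d$ so that the mean is $r$. As $Y'$ is a $1$-Lipschitz function of $Y$, we have $\Var Y'\le\Var Y\le\sigma^2$. Also $Y'\ge\min\{1,k+wZ\}$, so $\Pr(Y'<q)\le(q-k)_+/w$ for $q\le1$. By \eqref{eq:markov}, the distribution of $Y'$ holds every $G\in\G$ to at most
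\begin{equation}
\label{eq:upper}
\frac{C(k)}{w}=\eta\Big(\frac{\sigma}{r-k}\Big)\frac{C(k)}{r-k}.
\end{equation}

\emph{Step 2: part (i).} For $G\in\G$ and $(r,v)\in R$, consider the infimum of $\Pi(G,T)$ over all $T$ with mean $r$ and second moment at most $v$. It is convex in $(r,v)$, is at most $1$, and vanishes at $r=1$. By Step 1 it lies below $B$, and hence below $\vex B$. This is the upper bound.

Let $A$ support $\vex B$ at $(r^*,(r^*)^2+\sigma^2)$, an interior point of $R$. Since $A\le1$ for arbitrarily large $v$, its coefficient on $v$ is nonpositive. So $\psi(q)=A(q,q^2)$ is concave, with $\psi\le1$ and $\psi(1)\le0$. In Lemma \ref{lm:test} we then have $\tau(q)=\max\{q,z\}$, where $z$ is the smallest maximizer of $\psi$ on $[0,1]$.

Take $k\in[0,u)$. Then $\psi(z)>0$, so $z<u$. Thus $H_k$ is the distribution of $k+(u-k)\max\{1-t,Z\}$ with $t=\min\{1,(u-z)/(u-k)\}>0$. Its mean $r$ and second moment $v$ satisfy
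\[
r=k+(u-k)a(t)\in(k,1),\qquad\frac{\sqrt{v-r^2}}{r-k}=\frac{b(t)}{a(t)}.
\]
Therefore
\[
\int\psi\,dH_k=A(r,v)\le B(r,v)\le a(t)\frac{C(k)}{r-k}=\frac{C(k)}{u-k},
\]
and $\psi$ is attainable. Against any $T$ with mean $r^*$ and variance at most $\sigma^2$, the distribution $G_\psi$ earns at least $A(r^*,\int r^2\,dT)\ge A(r^*,(r^*)^2+\sigma^2)$. This proves (i).

\emph{Step 3: parameters for part (ii).} Let $F$ be unimodal, $r^*\ge r_0$, and $k^*=k(r^*)$. For $k\in[k^*,r^*)$, define $t$, $w$, and $Y$ as in Step 1 with $r=r^*$, and let $\theta=(e(k)-k)/w$. The numbers $t$, $w$, and $\theta$ are continuous in $k$, and $t>0$. I claim that there are $k\in[k^*,r^*)$ and $\alpha\in[0,1]$ such that
\begin{equation}
\label{eq:slack}
\theta=1-\frac t2+\frac{\alpha t}{6},\qquad(1-\alpha)(1-t)=0,\qquad\alpha\,(\sigma^2-\Var Y)=0.
\end{equation}
Let $k_1=r^*-\sqrt3\sigma$. If $k_1\le k^*$, take $k=k^*$ and $\alpha=0$; there $t=1$ and $\theta=1/2$.

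Otherwise, $\Var Y=\sigma^2$ for all $k\in[k^*,k_1]$. At $k_1$ we have $t=1$, and $\theta>1/2$ because $e(k_1)>r^*$. If $\theta\le2/3$ there, take $k=k_1$ and $\alpha=6\theta-3$. If not, the function $\theta-(1-t/3)$ is positive at $k_1$. At $k^*$ we have $\theta=a(t)$, so the function equals $t(t/2-2/3)<0$. Take a zero $k\in(k^*,k_1)$ and $\alpha=1$. This proves the claim.

\emph{Step 4: Sender's strategy.} With these parameters, let $s=1-F(k)$, $z=k+(1-t)w$, and $u=k+w$. Define
\[
\psi(q)=s\big[1-(1-\alpha)\xi-\alpha\xi^2\big],\qquad\xi=\frac{q-z}{u-z}.
\]
I show that $\psi$ is attainable by comparing it with a line. Since $e(k)\ge r^*\ge r_0$, Proposition \ref{prop:uni} shows that
\[
L(q)=s\,\frac{u'-q}{u'-k},\qquad u'=2e(k)-k,
\]
is attainable. In particular, $u'\le1$. We have $u'-k=2\theta w$ and $\theta\ge1/2$, so $u\le u'$.

The function $\psi$ is concave and decreases on $[z,\infty)$, with $\psi(z)=s$ and $\psi(u)=0$. So $S_\psi$ is concave on $[0,u]$ and zero on $[u,1]$. By \eqref{eq:slack}, either $z=k$ or $z$ maximizes $\psi$. In both cases $S_\psi(q)=\psi(\max\{q,z\})$ on $[k,u]$. Hence $S_\psi(k)=s=L(k)$ and
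\begin{equation}
\label{eq:area}
\int_k^1S_\psi=w\,\E[\psi(Y)]=sw\Big(1-\frac t2+\frac{\alpha t}6\Big)=s(e(k)-k)=C(k)=\int_k^1L_+ .
\end{equation}

If $\alpha=0$, then $t=1$, $u=u'$, and $\psi=L$, which is attainable. If $\alpha>0$, then $u<u'$. Let $\Delta=S_\psi-L_+$. This function is concave on $[0,u]$, zero at $k$, negative on $[u,u')$, and zero on $[u',1]$. By \eqref{eq:area}, it integrates to zero over $[k,1]$, so it is positive somewhere in $(k,u)$. Concavity then implies that $\Delta\le0$ on $[0,k]$, and that on $[k,1]$ it is first nonnegative and then nonpositive. Consequently $S_\psi(0)\le L(0)\le1$, and
\[
\int_x^1S_\psi\le\int_x^1L_+\le C(x)\quad\text{for all }x\in[0,1].
\]
By Lemma \ref{lm:trunc}, $\psi$ is attainable.

Let $T$ have mean $r^*$ and variance at most $\sigma^2$. The polynomial $\psi$ is concave of degree at most two, and by \eqref{eq:slack} either it is affine or $\Var Y=\sigma^2$. Thus
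\[
\Pi(G_\psi,T)\ge\int\psi\,dT\ge\E[\psi(Y)]=\frac{C(k)}{w}.
\]
Since \eqref{eq:upper} bounds the value for every $k\in[0,r^*)$, this proves \eqref{eq:var}.

\emph{Step 5: large and small $\sigma$.} Write $p=p(r^*)$. In \eqref{eq:var}, the first factor is at least $1/2$. The second is at least $p$, with equality only at $k^*$. So the minimum equals $V(r^*)=p/2$ if and only if $\eta(\sigma/(r^*-k^*))=1/2$, that is, $\sigma\ge(r^*-k^*)/\sqrt3$.

The minimum is at most $p$, so any minimizer $k$ has $C(k)/(r^*-k)\le2p$. It follows that $r^*-k\ge C(r^*)/(2p)$, and so
\[
p\,\eta\Big(\frac{2p\sigma}{C(r^*)}\Big)\le V(r^*,\sigma)\le p\,\eta\Big(\frac{\sigma}{r^*-k^*}\Big).
\]
As $t\to0$, we have $1-a(t)\sim t$ and $(b(t)/a(t))^2\sim t^3/3$. Hence $1-\eta(x)\sim(3x^2)^{1/3}$ as $x\to0$, which gives the order $\sigma^{2/3}$. \qed

\subsection*{C3: Proof of Corollary \ref{cor:cost}}
Let $\nu=\inf_r\{\vex W(r)+c(r)\}$, which is finite. With $\phi(r)=r$, every $G\in\G$ satisfies $\Gamma_G\le\vex W$ on $[0,1]$. On $(0,\ob)$ this is Proposition \ref{prop:main}, on $[\ob,1]$ both sides vanish, and $\vex W(0)=1$ by Appendix A3. So Sender's value is at most $\nu$.

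The concave function $\nu-c$ lies below the convex function $\vex W$, and both are finite on $[0,1]$. By Fenchel's duality theorem \citep[Theorem 31.1]{R}, some line $L$ satisfies $\nu-c\le L\le\vex W$. If $L$ is increasing, then $L\le L(1)\le0$, and it can be replaced by the zero function. We may therefore take $L$ to be nonincreasing. By Lemmas \ref{lm:trunc} and \ref{lm:line}, $G_L\in\G$, and $G_L$ is a DTU, possibly $\delta_\pi$. Against any $T$ with mean $r$, we have $\Pi(G_L,T)+c(r)\ge L(r)+c(r)\ge\nu$. \qed

\end{document}
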